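# Robust Gradient Methods under Colored Noise: An Entropy Argument, a Sharp Threshold, and One-Pass Private Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a first-order method can gain when additive gradient noise is negatively correlated in time. The objective is smooth and strongly convex with condition number $\kappa$, and the noise has a known spectrum that behaves like $|\omega|^{2p}$ near zero. If only the temporal covariance of the noise is prescribed, the best robustness at a given convergence rate is, in high dimension, worse by a factor of order $\kappa^p$ than in estimating a mean. For isotropic Gaussian noise there is a threshold at $p=1/2$. When $p\le 1/2$, a momentum method whose friction is matched to the spectrum attains the mean-estimation bound up to logarithms, provided its settling time is at least of order $\kappa$ up to logarithms. When $p>1/2$, every method loses a factor of order at least $\kappa^{p-1/2}$ in high dimension. The upper bound uses a Lyapunov function that contains the entropy of the iterates, and it also covers nonsmooth objectives. As a consequence, for losses that are convex and Lipschitz on $\mathbb R^d$, the optimal excess risk of differentially private stochastic convex optimization is attained up to logarithmic factors with one subgradient per sample.

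## 1 Introduction

A first-order method that uses noisy gradients is judged by how quickly it forgets its starting point and by the size of the error that remains. Aybat, Fallah, Gürbüzbalaban and Ozdaglar [1] turned the balance between these two quantities into a design problem. They treated white noise, using the $H_2$ norm for quadratics and Lyapunov functions for smooth strongly convex objectives, and they found that random errors behave very differently from deterministic ones. This raises the question of how the best trade-off depends on the temporal structure of the noise. The question is especially relevant when noise is injected for privacy, because its correlations can then be chosen [2, 3, 4].

In this paper we study this trade-off over all first-order methods, for noise with spectral density $\sigma^2|1-e^{i\omega}|^{2p}$. White noise corresponds to $p=0$, and a larger $p$ means more cancellation over time. We first consider the simplest quadratic, for which optimization is mean estimation. A method with settling time $T$ then has a residual error of order at least $\sigma^2d/(\mu T^{2p+1})$, where $d$ is the dimension and $\mu$ is the strong convexity modulus. On a nonquadratic function this benchmark is harder to reach. Noise that would cancel later first moves the query point, and the gradient responds nonlinearly.

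Our main result is that the benchmark is nevertheless attained, up to a power of $\log T$, for isotropic Gaussian noise with $p\le1/2$ and $T\gtrsim\kappa\log^2T$. The method uses logarithmically many momentum buffers. It adds Gaussian noise of its own until the total noise is in fluctuation–dissipation balance with the friction of the buffers. We then track the energy of the state minus a multiple of its entropy. The high-frequency noise drops out of this balance.

We next show that the hypotheses on the noise cannot be removed. For $p>1/2$, every method loses a factor of order at least $\kappa^{p-1/2}$ in high dimension. If only the temporal covariance is prescribed, the loss in high dimension is exactly of order $\kappa^p$ for every $p\ge0$. Thus no argument that uses only the quantities $\mathbb E\langle w_k,w_l\rangle$ of the noise can prove the main result.

The critical exponent $p=1/2$ is the one needed for differential privacy. With $n$ samples, the optimal excess risk of private stochastic convex optimization has order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(\varepsilon n)$ [5]. It is attainable with $O(n)$ gradients for sufficiently smooth losses [6]. Without smoothness, the best gradient counts known to us [7, 8, 9] are superlinear in $n$ over a wide range of dimensions, and the one-pass guarantee of [2] has order $d^{1/4}/\sqrt{\varepsilon n}$ up to logarithms. We obtain the optimal risk up to logarithms in one pass, for losses that are convex and Lipschitz on $\mathbb R^d$. The gradient lower bound of [10] concerns oracles that release a private message about each minibatch, whereas our mechanism keeps a hidden state across queries.

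Among the works already mentioned, [3] and [4] are closest to ours. Koloskova et al. [3] analyze gradient descent under general linear correlations. Choquette-Choo et al. [4] prove large gains for linear regression. For general strongly convex functions they give a bound defined by a convex program and observe a multiplicative gain numerically. The white-noise trade-off was developed further in [11, 12].

Several of our ingredients have earlier sources. Matching friction to noise is the fluctuation–dissipation relation [13], which underlies colored-noise thermostats [14]. Energy accounting for discretized Langevin dynamics appears in [15], and several momentum buffers are used in [16]. The way convexity enters our energy step comes from primal averaging [17, 18]. Our lower bounds adapt the chain construction and the wall function used for parallel optimization [19, 20].

### 1.1 Preliminaries and Notation

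The set $S_{\mu,L}(\mathbb R^d)$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The minimizer and minimum of $f$ are $x^*$ and $f^*$. Positive constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. Logarithms are natural.

We write $\hat b(\omega)=\sum_kb_ke^{ik\omega}$ and $\chi(\omega)=|1-e^{i\omega}|$. The symbol $\int$ denotes the average over $[-\pi,\pi]$. Since $\chi\ge2|\omega|/\pi$,
$$\int\frac1{\chi+\gamma}\le\frac12\log(1+2/\gamma),\qquad\gamma>0.\tag{1}$$

Differential entropy is denoted by $h$. We use the chain rule, the fact that conditioning does not increase $h$, data processing for relative entropy, and the following two inequalities.

**Lemma 1.1** (see [21]). *Let $X\in\mathbb R^n$ have finite entropy and second moment. For $a\in\mathbb R^n$ and $t>0$,*
$$h(X)\le\frac{\mathbb E\|X-a\|^2}{2t}+\frac n2\log(2\pi t).\tag{2}$$
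*If $Z$ is an independent nondegenerate Gaussian vector and $\beta\in[0,1]$, then*
$$h\big(\beta X+\sqrt{1-\beta^2}\,Z\big)\ge\beta^2h(X)+(1-\beta^2)h(Z).\tag{3}$$

These are Gibbs' inequality and Lieb's form of the entropy power inequality.

## 2 Optimization Algorithms under Colored Noise

A *method* starts from a point $\bar x$. At time $k=0,1,\dots$ it queries $y_k$ and observes only $\nabla f(y_k)+w_k$. Its query $y_k$ and its output $x_k$ are measurable functions of the first $k$ answers and of its own random bits. The noise sequence is independent of those bits. The method knows $\mu$, $L$ and the noise spectrum.

We call the noise *isotropic Gaussian with spectrum $S$* if its $d$ coordinates are independent centered stationary Gaussian sequences with spectral density $S$. Each coordinate of $\sum_kb_kw_k$ then has variance $\int|\hat b|^2S$. The main example is $S=\sigma^2\chi^{2p}$ with $p\ge0$, which is realized by
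$$w_k=\sigma\sum_{l\ge0}\pi_l\nu_{k-l},\qquad\sum_{l\ge0}\pi_lq^l=(1-q)^p,\tag{4}$$
with independent innovations $\nu_k\sim N(0,I_d)$.

Let $\mathsf D_B$ be the $B\times B$ lower triangular Toeplitz matrix with first column $(\pi_0,\dots,\pi_{B-1})$. Its inverse is built in the same way from the nonnegative coefficients of $(1-q)^{-p}$. The first $B$ of these sum to at most $q^{-B}(1-q)^{-p}$ for any $q\in(0,1)$. Taking $q=1-1/(2B)$ gives
$$\|\mathsf D_B^{-1}\|\le2(2B)^p.\tag{5}$$

Following the form of the bounds in [1], we say that a method has *settling time* $T$ and *robustness* $\mathcal J$ if
$$\mathbb E[f(x_k)-f^*]\le3e^{-k/T}\big(f(\bar x)-f^*\big)+\sigma^2\mathcal J\tag{6}$$
for all $k\ge0$, all $\bar x$ and all $f\in S_{\mu,L}(\mathbb R^d)$. The rate of [1] corresponds to $\rho^2=e^{-1/T}$. We fix the prefactor so that the trade-off is also meaningful for time-varying methods.

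Let $\mathcal J_{\rm iso}(T)$ be the infimum of $\mathcal J$ over all methods under the noise (4). Let $\mathcal J_{\rm cov}(T)$ be the infimum when (6) must hold for every centered noise sequence that has the same values $\mathbb E\langle w_k,w_l\rangle$ as (4). Clearly $\mathcal J_{\rm iso}\le\mathcal J_{\rm cov}$.

**Theorem 2.1.** *Let $p\ge0$, $T\ge3$ and $U=d/(\mu T^{2p+1})$.*

1. *In every dimension, $\mathcal J_{\rm iso}(T)\ge c_pU$.*
2. *If $p\le1/2$ and $T\ge C\kappa\log^2T$, then $\mathcal J_{\rm iso}(T)\le CU\log^5T$ in every dimension.*
3. *If $T\ge C_p\sqrt\kappa$, then $\mathcal J_{\rm cov}(T)\le C_p\kappa^pU$ in every dimension.*
4. *If $T\ge\sqrt\kappa$ and $d$ is sufficiently large in terms of $p,\kappa,T$, then*
$$\mathcal J_{\rm iso}(T)\ge c_p\kappa^{p-1/2}U,\qquad\mathcal J_{\rm cov}(T)\ge c_p\kappa^pU.$$

Part 1 is proved in Section 3, parts 2 and 3 in Section 4, and part 4 in Section 5.

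## 3 Quadratic Functions

We begin with the benchmark. Its order is the classical one for estimating the mean of such a sequence [22].

**Proposition 3.1.** *For $T\ge1$, we have $\mathcal J_{\rm iso}(T)\ge c_pd/(\mu T^{2p+1})$.*

*Proof.* Take $\bar x=0$, $f(x)=\frac\mu2\|x-x^*\|^2$ and $N=\lceil3T\rceil$. Set $I=2(2N)^{2p+1}/\sigma^2$, and give $x^*$ independent centered Gaussian coordinates of variance $1/(\mu^2I)$. Reveal the innovations before time $0$ to the method.

The first $N$ answers are then equivalent to $-\mu x^*+\sigma(\mathsf D_N\nu)_k$ for $0\le k<N$. By (5), they add at most $\mu^2\|\mathsf D_N^{-1}\mathbf 1\|^2/\sigma^2\le\mu^2I$ to the precision of each coordinate. Thus the posterior variance is at least half the prior variance, and
$$\mathbb E[f(x_N)-f^*]\ge\tfrac12\mathbb E[f(0)-f^*]=\frac d{4\mu I}.$$
Since $3e^{-3}<1/4$, averaging (6) over $x^*$ gives $\sigma^2\mathcal J\ge d/(8\mu I)$. ∎

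## 4 Strongly Convex Functions

Sections 4.1–4.3 do not require smoothness. There the oracle returns $g(y_k,\xi_k)+w_k$ under the following assumption.

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex. The samples $\xi_k$ are i.i.d. and independent of all other randomness. The map $g$ is measurable, and for some $L\ge\mu$, some $G\ge0$ and all $x$,
$$\mathbb E\,g(x,\xi)\in\partial f(x),\qquad\mathbb E\|g(x,\xi)\|^2\le2L\big(f(x)-f^*\big)+G^2.$$

Every $f\in S_{\mu,L}(\mathbb R^d)$ satisfies this with $g=\nabla f$ and $G=0$.

### 4.1 The method as a dynamical system

Fix an integer $M\ge1$ and a number $s>0$, and set
$$\gamma=2^{-M},\qquad\alpha=\frac{\gamma^2}\mu,\qquad\tau=\frac{s^2}\alpha,\qquad\beta_j=\frac1{1+2^{-j}}\quad(1\le j\le M).$$
The state consists of a position $x_k$ and buffers $v_k=(v_k^1,\dots,v_k^M)$. Draw $x_0\sim N(\bar x,s^2I_d)$ and $v_0\sim N(0,s^2I_{Md})$ independently, and iterate
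$$\begin{aligned}
x_{k+1}&=x_k+\textstyle\sum_jv_k^j,\\
u_k^j&=v_k^j-\alpha g_k,\qquad g_k=g(x_{k+1},\xi_k),\\
v_{k+1}^j&=\beta_ju_k^j+s\sqrt{1-\beta_j^2}\;\zeta_k^j.
\end{aligned}\tag{7}$$
The $\zeta_k^j$ are independent standard Gaussian vectors, and $\tau$ plays the role of a temperature.

As written, (7) uses $g_k$ without $w_k$. Section 4.3 shows how to generate the same position process from the noisy oracle.

### 4.2 Rate and robustness analysis using a free-energy Lyapunov function

For a random pair $(x,v)$, define
$$D(v\,|\,x)=\frac{\mathbb E\|v\|^2}{2s^2}-h(v\,|\,x)+\frac{Md}2\log(2\pi s^2)\ \ge0.$$
This is the mean relative entropy of the conditional law of $v$ with respect to $N(0,s^2I_{Md})$. Put
$$\Delta_k=\mathbb E[f(x_k)-f^*],\quad K_k=\frac{\mathbb E\|v_k\|^2}\alpha,\quad D_k=\tau D(v_k\,|\,x_k),\quad\Theta=M\tau d.$$
The *free energy* is
$$\mathcal F_k=\Delta_k+D_k+\tau\Big(\frac d2\log\frac{4\pi\tau}\mu-h(x_k)\Big).$$
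By the chain rule, it equals $\Delta_k+K_k/2-\tau h(x_k,v_k)$ plus a constant.

All of these quantities are finite. Assumption 4.1 and convexity imply that $f$ grows at most quadratically, so second moments are finite by induction. This bounds all entropies from above. The joint entropy stays above $-\infty$, because each step consists of volume-preserving maps, an invertible scaling and the addition of independent noise.

**Lemma 4.2.** *For all $k\ge0$,*
$$\tfrac12\Delta_k+D_k\le\mathcal F_k\le\Delta_k+D_k+\Theta,\qquad K_k\le4D_k+2\Theta.$$

*Proof.* The first inequality follows from (2) with $a=x^*$ and $t=2\tau/\mu$, together with $\frac\mu2\mathbb E\|x_k-x^*\|^2\le\Delta_k$.

Each $x_k$ contains an independent Gaussian summand with variance at least $s^2/2$ per coordinate. It comes from the initialization when $k\le1$. Otherwise it comes from $\zeta^1_{k-2}$, since $1-\beta_1^2=5/9$. Hence $h(x_k)\ge\frac d2\log(\pi es^2)$. The bracket in $\mathcal F_k$ is therefore at most $\frac d2\log\frac4{e\gamma^2}\le Md$, which gives the second inequality.

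Finally, $h(v_k|x_k)\le h(v_k)$ and (2) with $a=0$, $t=2s^2$ give $D_k\ge K_k/4-\Theta/2$. ∎

The next lemma is the central step. The fast buffers receive a large amount of energy from the noise, but no corresponding term appears on the right-hand side.

**Lemma 4.3.** *For all $k\ge0$,*
$$\mathcal F_{k+1}+2\gamma D_{k+1}\le\mathcal F_k+\frac{M\alpha}2\,\mathbb E\|g_k\|^2.$$

*Proof.* The first two lines of (7) give
$$\frac{\|u_k\|^2}{2\alpha}=\frac{\|v_k\|^2}{2\alpha}-\langle g_k,x_{k+1}-x_k\rangle+\frac{M\alpha}2\|g_k\|^2.$$
By convexity and the independence of $\xi_k$, we have $\mathbb E\langle g_k,x_{k+1}-x_k\rangle\ge\Delta_{k+1}-\Delta_k$.

For fixed $\xi_k$, the map $(x_k,v_k)\mapsto(x_{k+1},u_k)$ is a composition of two measurable shears. It is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Consequently
$$h(x_{k+1},u_k)\ge h(x_{k+1},u_k\,|\,\xi_k)=h(x_k,v_k).$$
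The free energy of the pair $(x_{k+1},u_k)$ is thus at most $\mathcal F_k+\frac{M\alpha}2\mathbb E\|g_k\|^2$.

The last line of (7) leaves the position unchanged. In law, it is the composition of two updates of the same form. The first uses the coefficient $\beta_M$ in every buffer, and the second uses $\beta_j/\beta_M\le1$ in buffer $j$. By (3), applied conditionally on $x_{k+1}$, the first update multiplies $D(\cdot\,|\,x_{k+1})$ by at most $\beta_M^2$. The second preserves $N(0,s^2I_{Md})$, so by data processing it does not increase $D$. Hence
$$\tau D(u_k\,|\,x_{k+1})\ge\beta_M^{-2}D_{k+1}\ge(1+2\gamma)D_{k+1}.$$
The free energy of $(x_{k+1},u_k)$ is therefore at least $\mathcal F_{k+1}+2\gamma D_{k+1}$. ∎

**Proposition 4.4.** *Under Assumption 4.1, if $32M^{3/2}\kappa\gamma\le1$, then for all $k\ge0$,*
$$\Delta_k\le3\Big(1+\frac\gamma{64\sqrt M}\Big)^{-k}\big(f(\bar x)-f^*\big)+CM^{3/2}\Big(\tau d+\frac{\gamma G^2}\mu\Big).$$

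*Proof.* Let $A_k=\frac\gamma\alpha\mathbb E\langle v_k^M,x_k-x^*\rangle$. From (7),
$$(1+\gamma)A_{k+1}=\frac\gamma\alpha\,\mathbb E\langle v_k^M-\alpha g_k,\,x_{k+1}-x^*\rangle\le A_k+\gamma\sqrt M K_k-\gamma\Delta_{k+1}.\tag{8}$$
Here we used convexity and $\langle v_k^M,\sum_jv_k^j\rangle\le\sqrt M\|v_k\|^2$.

Since $\alpha\mu=\gamma^2$, the Cauchy–Schwarz inequality gives $|A_k|\le\sqrt{2K_k\Delta_k}\le K_k+\Delta_k/2$. With $\theta=1/(8\sqrt M)$, Lemma 4.2 yields
$$\theta|A_k|\le\tfrac12D_k+\tfrac14\Theta+\tfrac\theta2\Delta_k.\tag{9}$$
The Lyapunov function is $V_k=\mathcal F_k+\gamma D_k+\theta A_k$. By Lemma 4.2 and (9),
$$\tfrac7{16}\Delta_k-\tfrac14\Theta\le V_k\le2(\Delta_k+D_k+\Theta).\tag{10}$$

The hypothesis of the proposition says that $M\alpha L\le\theta\gamma/4$. Add $\theta$ times (8) to Lemma 4.3, and use $\mathbb E\|g_k\|^2\le2L\Delta_{k+1}+G^2$ and $K_k\le4D_k+2\Theta$. This gives
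$$V_{k+1}+\gamma D_{k+1}+\gamma\theta A_{k+1}+\tfrac34\theta\gamma\Delta_{k+1}\le V_k+\tfrac\gamma4\Theta+\tfrac12M\alpha G^2.$$
Applying (9) to $\gamma\theta A_{k+1}$, we obtain
$$V_{k+1}+\tfrac{\theta\gamma}4(\Delta_{k+1}+D_{k+1})\le V_k+\tfrac\gamma2\Theta+\tfrac12M\alpha G^2.$$
By the upper bound in (10),
$$\Big(1+\frac{\theta\gamma}8\Big)V_{k+1}\le V_k+\gamma\Theta+\tfrac12M\alpha G^2.\tag{11}$$

Initially $D_0=A_0=0$, so $V_0\le\Delta_0+\Theta$. The subgradient inequality at $x_0$ and Young's inequality give
$$\Delta_0\le f(\bar x)-f^*+\tfrac\alpha2(2L\Delta_0+G^2)+\tfrac12\tau d,$$
where $\alpha L\le1/32$. Now iterate (11) and apply the lower bound in (10). The coefficient of $f(\bar x)-f^*$ is at most $\frac{16}7\cdot\frac{32}{31}<3$. ∎

### 4.3 Matching the friction to the noise

Let $r_l=\sum_j\beta_j^l$. Unrolling the buffers in (7) gives
$$x_{k+1}=x_k-\alpha\sum_{0\le i<k}r_{k-i}\,g_i+z_k.\tag{12}$$
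Here $z_k=\sum_jz_k^j$, and the $z^j$ are independent stationary Gaussian sequences with covariances $s^2\beta_j^{|k-l|}I_d$. With the noisy oracle we can instead run
$$x_{k+1}=x_k-\alpha\sum_{0\le i<k}r_{k-i}\,(g_i+w_i)+z_k',\tag{13}$$
where the method draws $z'$ itself.

**Lemma 4.5.** *Let $w$ be isotropic Gaussian with spectrum $S\le\sigma^2(\chi+\gamma)$, and let $s=6M\alpha\sigma$. There is an independent centered Gaussian sequence $z'$, whose law does not depend on $f$ or on the samples, such that (12) and (13) have the same law for every fixed sequence of samples.*

*Proof.* It suffices to show, in one coordinate, that the covariance of $\big(\alpha\sum_{0\le i<k}r_{k-i}w_i\big)_k$ is dominated by that of $z$. We can then give $z'$ the difference of the two covariances.

Fix a finitely supported sequence $(c_k)_{k\ge0}$. Set $Q_j=\sum_{k,l}c_kc_l\beta_j^{|k-l|}$ and $Q=\sum_jQ_j$, so that $\sum_kc_kz_k$ has variance $s^2Q$. For all $i\in\mathbb Z$, define $b_i=\sum_{k>i}r_{k-i}c_k$. Let $b^+$ and $b^-$ be the restrictions of $b$ to $i\ge0$ and $i<0$, and write $\|b\|_*^2=\int|\hat b|^2(\chi+\gamma)$. We need to prove $\|b^+\|_*\le6M\sqrt Q$.

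We have $|1-\beta_je^{i\omega}|^2=\beta_j^2(4^{-j}+\chi^2/\beta_j)$ and $2/3\le\beta_j\le1$. Hence
$$\frac{\beta_j}{|1-\beta_je^{i\omega}|}\le\frac{\sqrt2}{\chi+\gamma},\qquad\frac{1-\beta_j^2}{|1-\beta_je^{i\omega}|^2}\ge\frac43\cdot\frac{2^{-j}}{4^{-j}+\chi^2}.\tag{14}$$
The left side of the second inequality is the spectrum of $z^j/s$. For each $\omega$, some $j\le M$ satisfies $(\chi+\gamma)/5\le2^{-j}\le\chi+\gamma$. Therefore
$$Q\ge\frac18\int\frac{|\hat c|^2}{\chi+\gamma}.$$
The first inequality in (14) gives $|\hat b|\le\sqrt2M|\hat c|/(\chi+\gamma)$. Together these give $\|b\|_*\le4M\sqrt Q$.

For $i<0$ we have $b_i=\sum_jt_j\beta_j^{|i|}$, where $t_j=\sum_kc_k\beta_j^k$. The number $s^2t_j$ is the covariance of $\sum_kc_kz_k^j$ and $z_0^j$, so $t_j^2\le Q_j$. By (14), $|\widehat{b^-}|\le\sqrt{2MQ}/(\chi+\gamma)$. By (1), $\int(\chi+\gamma)^{-1}\le M$, and thus $\|b^-\|_*\le\sqrt2M\sqrt Q$. The triangle inequality finishes the proof. ∎

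**Theorem 4.6.** *Let Assumption 4.1 hold, and let $T\ge3$ satisfy $T\ge C\kappa\log^2T$. Let $w$ be isotropic Gaussian with a known spectrum $S\le\sigma^2(\chi+1/T)$. Then (13), with suitable $M$ and $s$, satisfies for all $k\ge0$*
$$\mathbb E[f(x_k)-f^*]\le3e^{-k/T}\big(f(\bar x)-f^*\big)+\frac C\mu\Big(\frac{\sigma^2d\log^5T}{T^2}+\frac{G^2\log^2T}T\Big).$$

*Proof.* Let $M$ be the largest integer with $128\sqrt M\,2^M\le T$. Then $1\le M\le\log_2T$ and $128\sqrt M/T\le\gamma\le400\sqrt M/T$. In particular $\gamma\ge1/T$, the hypothesis of Proposition 4.4 holds, and $\log(1+\gamma/(64\sqrt M))\ge1/T$.

Take $s$ as in Lemma 4.5, so that $\tau=36M^2\gamma^2\sigma^2/\mu$. Substituting into Proposition 4.4 gives the bound. ∎

For $p\le1/2$ we have $\chi^{2p}\le T^{1-2p}(\chi+1/T)$. Theorem 4.6 with $G=0$ therefore proves part 2 of Theorem 2.1.

### 4.4 Accelerated gradient method when only the covariance is known

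**Proposition 4.7.** *If $T\ge C_p\sqrt\kappa$, then $\mathcal J_{\rm cov}(T)\le C_p\kappa^pd/(\mu T^{2p+1})$.*

*Proof.* Let $p'=\lceil p\rceil+1$. A *window of width $b$* spends $p'b$ consecutive queries at one point and averages the answers. Its weights are the $p'$-fold convolution of the uniform law on $b$ consecutive integers. Their transform has modulus at most $\min\{1,2/(b\chi)\}^{p'}$. The error of a window therefore has second moment at most $C_p\sigma^2d\,b^{-2p-1}$.

Set $K=\lceil4\sqrt\kappa\rceil$, $b_0=\lfloor T/(2p')\rfloor$ and $b_1=\lfloor T/(4p'K)\rfloor\ge1$. An epoch started at $\bar x$ first uses a window of width $b_0$ to obtain $\nabla f(\bar x)+e$, where $e$ is the window's error. It then takes $K$ steps of Nesterov's method on $\tilde f=f+\langle e,\cdot\rangle$, starting from $x=z=\bar x$. With $\vartheta=\kappa^{-1/2}$, a step is
$$y=\frac{x+\vartheta z}{1+\vartheta},\qquad x^+=y-\frac gL,\qquad z^+=(1-\vartheta)z+\vartheta\Big(y-\frac g\mu\Big).$$

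To form $g$, use two windows of width $b_1$, with errors $e'$ and $e''$. A fair coin decides which is spent at $y$ and which at $\bar x$. Add the average at $y$ minus the average at $\bar x$ to $\nabla f(\bar x)+e$. The result is $g=\nabla\tilde f(y)\pm(e'-e'')$. Conditionally on the whole noise sequence and the earlier coins, this error has mean zero.

With exact gradients, a step multiplies $\tilde f(x)-\tilde f^*+\frac\mu2\|z-\tilde x^*\|^2$ by at most $1-\vartheta$ (see [1, Section 4]). By smoothness, a centered gradient error adds at most $1/L$ times its second moment. The last point $x$ of the epoch thus satisfies
$$\mathbb E[\tilde f(x)-\tilde f^*]\le2e^{-4}\,\mathbb E[\tilde f(\bar x)-\tilde f^*]+\frac{C_p\sigma^2d}{\mu\sqrt\kappa\,b_1^{2p+1}}.$$

Strong convexity and Young's inequality give $f-f^*\le2(\tilde f-\tilde f^*)+2\|e\|^2/\mu$, and the same holds with $f$ and $\tilde f$ exchanged. Hence
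$$\mathbb E[f(x)-f^*]\le\tfrac14\mathbb E[f(\bar x)-f^*]+\frac{C_p\kappa^p\sigma^2d}{\mu T^{2p+1}}.$$
An epoch uses at most $T$ queries. Repeating epochs and returning the result of the last completed one gives (6). ∎

## 5 Fundamental Limits on Robustness

The lower bounds use about $\sqrt\kappa$ hidden directions that must be found in order. We first show that finding one direction takes time.

Let $e$ be uniform on the unit sphere of an $n$-dimensional subspace $E$ with orthogonal projection $\Pi_E$. Fix $\theta\in(0,1)$, and call $y$ *aligned* if $|\langle e,y\rangle|>\theta\|\Pi_Ey\|$.

**Lemma 5.1.** *A procedure chooses $y_1,\dots,y_B$ adaptively from the answers $\phi_e(y_t)+\sigma(\mathsf D_B\nu)_t$. The $\nu_t\sim N(0,\Omega)$ are independent of each other and of $e$, and $\Omega\succ0$. Suppose there are maps $\psi_1,\dots,\psi_\Lambda$, not depending on $e$, such that*
$$\min_i\big\|\Omega^{-1/2}\big(\phi_e(y)-\psi_i(y)\big)\big\|\le\varrho$$
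*whenever $y$ is not aligned. If $8\varrho^2(2B)^{2p+1}\le\sigma^2n\theta^2$, then the probability that some $y_t$ is aligned is at most $\Lambda^B\sqrt{2B}\,\exp(-n\theta^2/8)$.*

The proof is in Appendix A. We now define two random families of convex functions $F_1,\dots,F_m$. In both, $\eta=1/(64m^{3/2})$.

**Family I (isotropic noise).** Let $e_1,\dots,e_m$ be a uniformly random orthonormal system. Let $P_j$ project onto the orthogonal complement of $e_1,\dots,e_j$. Define
$$W_j(x)=\max\{\langle u,x\rangle:\ \|u\|\le1,\ |\langle u,e_i\rangle|\le\eta\text{ for }i\le j\},$$
$$F_j(x)=\max_{i\le j}\Big[2-\frac im-\langle e_i,x\rangle+\frac{2(m+1-i)}{\sqrt m}W_j(x)\Big].$$
Set $E_j=\operatorname{range}P_{j-1}$, $\theta=1/(2\sqrt m)$ and $\Omega_j=I_d$. Call $y$ *$j$-generic* if $|\langle e_i,y\rangle|\le\eta\|P_jy\|$ for all $i>j$.

**Family II (prescribed covariance).** Let $E_1,\dots,E_m$ be uniformly random mutually orthogonal subspaces of dimension $n=\lceil\sqrt d\rceil$, with projections $\Pi_i$. Let $e_i$ be a uniformly random unit vector in $E_i$. Define
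$$F_j(x)=\max_{i\le j}\Big[2-\frac im-\langle e_i,x\rangle+\frac12\|\Pi_ix\|+2\eta(m-i)\|x\|\Big].$$
Set $\theta=1/2$ and $\Omega_j=\frac12I_d+\frac d{2n}\Pi_j$, which has trace $d$. Call $y$ *$j$-generic* if $\|\Pi_iy\|\le\eta\|y\|$ for all $i>j$.

In either family, *$j$-aligned* refers to the triple $(e_j,E_j,\theta)$. Let $\lambda=1/(8m)$ and
$$H_j(x)=\min_q\Big[F_j(q)+\frac{\|x-q\|^2}{2\lambda}\Big].$$
This Moreau envelope is convex, has an $8m$-Lipschitz gradient, and is at most $F_j$.

**Lemma 5.2.** *The following hold in both families.*

*(a) $H_m(0)\le2$, $H_m(4\sum_ie_i)\le1/8$, and $H_m(x)\ge-\|x\|/\sqrt m$ for all $x$.*

*(b) If $y$ is $j$-generic and not $j$-aligned, then $\nabla H_m(y)=\nabla H_j(y)$ and $H_m(y)\ge1/2$.*

*(c) Given $E_j$ and $(e_i,E_i)_{i<j}$, the map $\nabla H_j$ has the approximation property of Lemma 5.1 with $\Omega=\Omega_j$. In Family I one can take $\varrho=5$ and $\Lambda\le7\sqrt m$. In Family II one can take $\varrho^2=10n/d$ and $\Lambda\le(5d)^{2m}$.*

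The proof is in Appendix B.

*Proof of Theorem 2.1, part 4.* If $\kappa<513$, both claims follow from Proposition 3.1. Otherwise put
$$m=\big\lfloor\sqrt{(\kappa-1)/512}\big\rfloor,\qquad N=\lceil8T\rceil,\qquad B=\lceil(N+1)/m\rceil\le11T/m.$$
For $a>0$ chosen below, let $\delta=a/(64m\mu)$, take $\bar x=0$, and set
$$f(x)=a\delta H_m(x/\delta)+\frac\mu2\|x\|^2.$$
Its gradient has Lipschitz constant at most $\mu(1+512m^2)\le L$. Lemma 5.2(a) gives $-32a\delta\le f^*\le a\delta/4$ and $f(0)-f^*\le34a\delta$.

Treat the output $x_N$ as a further query $y_N$. Let stage $j$ consist of the times $(j-1)B\le k<jB$. In (4), give the innovations of stage $j$ covariance $\Omega_j$, and leave all other innovations standard. In Family I this is the isotropic noise. In Family II it has the prescribed values $\mathbb E\langle w_k,w_l\rangle$.

Consider an auxiliary run in which stage $j$ is answered using $H_j$ in place of $H_m$. Its queries in stage $j$ depend on the hidden data only through indices at most $j$. Given those data, the later data are uniformly distributed in the orthogonal complement. Markov's inequality shows that, as $d\to\infty$, every query is generic for its stage with probability tending to one.

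To control alignment in stage $j$, condition on the method's random bits, the earlier innovations, $(e_i,E_i)_{i<j}$ and $E_j$. Subtract the known terms from each answer. Lemmas 5.1 and 5.2(c) then apply with radius $a\varrho$, provided we choose
$$a^2=\frac{c_p\sigma^2d}{mB^{2p+1}}\ \text{ in Family I},\qquad a^2=\frac{c_p\sigma^2d}{B^{2p+1}}\ \text{ in Family II}.$$
In both cases the probability of an aligned query tends to zero as $d\to\infty$.

For large $d$, with probability at least $1/2$, every query is therefore generic and not aligned. On this event, Lemma 5.2(b) and induction show that the auxiliary run coincides with the true run, and that $f(x_N)\ge a\delta/2$. Thus $\mathbb E[f(x_N)-f^*]\ge a\delta/8$. Averaging (6) over the hidden data gives
$$\sigma^2\mathcal J\ge a\delta\Big(\frac18-102e^{-8}\Big)\ge\frac{a^2}{1024\,m\mu}.$$
Substituting the two values of $a^2$, with $B\le11T/m$ and $m$ of order $\sqrt\kappa$, proves both bounds. ∎

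## 6 Private Optimization in One Pass

An algorithm is $(\varepsilon,\delta)$-differentially private if its output laws $P,P'$ on any two data sets that differ in one sample satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for every event $A$.

**Theorem 6.1.** *Let each loss $\ell(\cdot;\xi)$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let $F=\mathbb E\,\ell(\cdot;\xi)$. Let $\mathcal X$ be closed and convex with diameter at most $R$. Let $n\ge3$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is an $(\varepsilon,\delta)$-differentially private algorithm that, from $n$ i.i.d. samples, returns $\hat x\in\mathcal X$ with*
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\le CGR\left(\frac{\log^{3/2}n}{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}\,\log^4n}{\varepsilon n}\right).$$
*It makes one pass and evaluates at most one subgradient per sample. Each step also uses one projection onto $\mathcal X$ and $O(d\log n)$ arithmetic operations and Gaussian draws.*

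*Proof.* Fix $\bar x\in\mathcal X$. If $n$ is below an absolute constant, return $\bar x$. Otherwise set
$$T=\frac n{\log n},\qquad\sigma=\frac{8G\sqrt{\log n\,\log(1/\delta)}}\varepsilon,\qquad S=\sigma^2(\chi+1/T).$$
Run (7), with the parameters of Theorem 4.6, on
$$f(x)=F(x)+G\operatorname{dist}(x,\mathcal X)+\frac\mu2\|x-\bar x\|^2.$$
At step $k$, use a subgradient of $\ell(\cdot;\xi_k)$ for the first term. Return the projection $\hat x$ of $x_n$ onto $\mathcal X$. By Lemma 4.5, we may analyze (13) with noise spectrum $S$ instead.

*Accuracy.* Optimality gives $\mu\|x^*-\bar x\|\le2G$. Hence $\|g\|\le4G+\mu\|x-x^*\|$, and $\|g\|^2\le32G^2+4\mu(f(x)-f^*)$. Thus Assumption 4.1 holds with $\kappa=2$ and with $32G^2$ in place of $G^2$.

The Lipschitz property gives $f(\bar x)-f^*\le GR$ and $F(\hat x)\le f(x_n)$. Also $f^*\le\min_{\mathcal X}F+\mu R^2/2$. By Theorem 4.6, the excess risk is at most
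$$\frac{3GR}n+\frac{\mu R^2}2+\frac C\mu\Big(\frac{\sigma^2d\log^7n}{n^2}+\frac{G^2\log^3n}n\Big).$$
Choosing $\mu$ to balance the last two terms gives the stated bound.

*Privacy.* We use the argument for Gaussian matrix mechanisms with adaptive inputs [23]. Condition on $x_0$ and $z'$. All iterates are then functions of the transcript $o=(g_k+w_k)_{k<n}$.

Let $\Sigma=\mathsf L\mathsf L^\top$ be the Cholesky factorization of the $n\times n$ temporal covariance of $w$. By Cauchy–Schwarz and (1),
$$(\Sigma^{-1})_{kk}=\max_{c\ne0}\frac{c_k^2}{\int|\hat c|^2S}\le\int\frac1S\le\frac{\log n}{\sigma^2}.$$

Since $g_k$ depends only on earlier answers, the density of $o$ is proportional to $\exp(-\frac12\|\mathsf L^{-1}(o-g(o))\|^2)$, with a constant independent of the data. Let a second data set differ in sample $k$, and let $g'(o)$ be its gradient array. At the same transcript, $g(o)$ and $g'(o)$ differ only in row $k$, by a vector of norm at most $2G$.

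The array $\mathsf a=\mathsf L^{-1}(g(o)-g'(o))$ therefore vanishes before row $k$ and is determined by the answers before time $k$. It satisfies
$$\|\mathsf a\|^2\le\frac{4G^2\log n}{\sigma^2}=\frac{\varepsilon^2}{16\log(1/\delta)}.$$
Given those earlier answers, the log-likelihood ratio under the first data set has law $N(\|\mathsf a\|^2/2,\|\mathsf a\|^2)$. It exceeds $\varepsilon$ with probability at most $\delta$. This proves privacy of the entire sequence of iterates. ∎

## 7 Conclusion

Under isotropic Gaussian noise with spectrum $\sigma^2\chi^{2p}$ and $p\le1/2$, strongly convex optimization is as robust as mean estimation up to logarithms, once the settling time exceeds $C\kappa\log^2T$. This fails in high dimension for every $p>1/2$. If only the temporal covariance is known, it fails for every $p>0$, and the loss is of order $\kappa^p$. The critical case gives a one-pass private algorithm for nonsmooth losses whose risk is optimal up to logarithms.

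Two questions about isotropic Gaussian noise are not settled here. For $p>1/2$, we only place the loss between $\kappa^{p-1/2}$ and $\kappa^p$. For $0<p\le1/2$, we do not know whether the benchmark is attainable at the accelerated settling times $\sqrt\kappa\lesssim T\ll\kappa$. We have also made no attempt to optimize the logarithmic factors.

## Appendix A: Proof of Lemma 5.1

Fix a sequence $\mathbf i\in\{1,\dots,\Lambda\}^B$. Let $\mathbb Q$ be the law of the run in which $\phi_e(y_t)$ is replaced by $\psi_{i_t}(y_t)$. Under $\mathbb Q$ the queries are independent of $e$. The spherical cap bound gives
$$\mathbb Q(\text{some query is aligned})\le2B\exp(-n\theta^2/2).$$

Let $\mathbb P_{\mathbf i}$ be the law of the run in which $\phi_e(y_t)$ is replaced by $\psi_{i_t}(y_t)+d_t$. Here $d_t=\phi_e(y_t)-\psi_{i_t}(y_t)$ if this vector satisfies $\|\Omega^{-1/2}d_t\|\le\varrho$, and $d_t=0$ otherwise.

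Given $e$, the whitened answers under $\mathbb P_{\mathbf i}$ differ from those under $\mathbb Q$ by the drift $\sigma^{-1}\mathsf D_B^{-1}(\Omega^{-1/2}d_t)_t$. This drift is predictable because $\mathsf D_B^{-1}$ is lower triangular. By (5), its squared norm is at most
$$I=\frac{2\varrho^2(2B)^{2p+1}}{\sigma^2}\le\frac{n\theta^2}4.$$
The square of the likelihood ratio is therefore at most $\exp(I)$ times the likelihood ratio for the doubled drift, and the latter has mean one. By Cauchy–Schwarz,
$$\mathbb P_{\mathbf i}(\text{some query is aligned})\le\exp(I/2)\sqrt{2B\exp(-n\theta^2/2)}\le\sqrt{2B}\exp(-n\theta^2/8).$$

For each realization of $(e,\nu)$, some $\mathbf i$ reproduces the true queries up to and including the first aligned one. Summing over $\mathbf i$ proves the lemma. ∎

## Appendix B: Proof of Lemma 5.2

**Part (a).** In both families $F_m(0)\le2$. Also $F_m(x)\ge1-\langle\bar e,x\rangle$, where $\bar e=\frac1m\sum_ie_i$. Taking envelopes gives
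$$H_m(x)\ge1-\frac{\|x\|}{\sqrt m}-\frac\lambda{2m}\ge-\frac{\|x\|}{\sqrt m}.$$
At $x=4\sum_ie_i$, Family I has $W_m(x)\le4m\eta$. Family II has $\|\Pi_ix\|=4$ and $\|x\|=4\sqrt m$. In both cases $F_m(x)\le8m^{3/2}\eta=1/8$.

For the remaining parts, write $g=\nabla H_j(y)$ and $q=y-\lambda g$, so that $g\in\partial F_j(q)$. To prove (b), it suffices to show that $g\in\partial F_m(q)$ and $F_m(q)\ge1/2$. Let $\varphi_i$ denote the $i$th bracket in the definition of $F_m$.

**Parts (b) and (c) for Family I.** Put $b_i=2(m+1-i)/\sqrt m$. By the subdifferential rule for a maximum,
$$g=-\sum_{i\le j}t_ie_i+\Big(\sum_{i\le j}t_ib_i\Big)u,$$
where $t$ is a probability vector on the active indices and $u$ attains $W_j(q)$. Hence $\|P_jg\|\le2\sqrt m$ and $\|(I-P_j)g\|\le1+2m\eta\le2$.

The function $H_j$ is invariant under orthogonal maps that fix $e_1,\dots,e_j$. So $P_jg$, $P_ju$ and $P_jq$ are scalar multiples of $P_jy$. If $y$ is not $j$-aligned, then
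$$|\langle e_j,y\rangle|\le\|P_jy\|/\sqrt m.\tag{15}$$

For (c), let $\hat y$ be the normalization of $P_{j-1}y$, or zero if this vector vanishes. By (15), the normalization of $P_jy$ is within $1/\sqrt m$ of $\hat y$. Thus $\|g-l\hat y\|\le2+2+1=5$ for some integer $l$ with $|l|\le2\sqrt m$. The maps $y\mapsto l\hat y$ form the required list.

For (b), genericity gives $|\langle u,e_i\rangle|\le\eta$ for $i>j$. So $u$ is feasible for $W_m$, which implies $W_m(q)=W_j(q)$ and $u\in\partial W_m(q)$.

Let $r=\|P_jq\|$. Then $W_j(q)\ge r$, and $|\langle e_i,q\rangle|\le\eta r$ for $i>j$. By (15),
$$\langle e_j,q\rangle\le\frac{r+2\lambda\sqrt m}{\sqrt m}+2\lambda=\frac r{\sqrt m}+4\lambda.$$
It follows that $\varphi_j(q)\ge1-4\lambda\ge1/2$, and that for $i>j$,
$$\varphi_j(q)-\varphi_i(q)\ge\frac1m-4\lambda+\Big(\frac1{\sqrt m}-\eta\Big)r>0.$$
The active indices of $F_j$ therefore remain active for $F_m$, and $g\in\partial F_m(q)$.

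**Parts (b) and (c) for Family II.** Every $\varphi_i$ is 2-Lipschitz, so $\|g\|\le2$ and $|\varphi_i(q)-\varphi_i(y)|\le4\lambda$. If $y$ is $j$-generic and not $j$-aligned, then for $i>j$,
$$\varphi_j(y)\ge2-\frac jm+2\eta(m-j)\|y\|,\qquad\varphi_i(y)\le2-\frac im+\eta\Big(\frac32+2(m-i)\Big)\|y\|.$$
Hence $\varphi_j(q)\ge1/2$ and $\varphi_j(q)-\varphi_i(q)\ge1/m-8\lambda=0$. Thus $F_m(q)=F_j(q)$. Since $F_m\ge F_j$ everywhere, $g\in\partial F_m(q)$. This proves (b).

For (c), let $Y$ be the span of $y$ and of the vectors $e_i,\Pi_iy$ with $i\le j$. Reflection across $Y$ commutes with these $\Pi_i$ and fixes $y$ and these $e_i$. It therefore fixes $g$, so $g\in Y$. Consequently
$$(I-\Pi_j)g\in\operatorname{span}\{(I-\Pi_j)y,\ e_i,\ \Pi_iy:\ i<j\}.$$
This space has dimension at most $2m$ and does not depend on $e_j$. Using a Gram–Schmidt basis of it, let $\psi_1(y),\dots,\psi_\Lambda(y)$ be a $\sqrt{n/d}$-net of its ball of radius 2. We may take $\Lambda\le(1+4\sqrt{d/n})^{2m}\le(5d)^{2m}$.

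The operator $\Omega_j^{-1}$ is at most $2n/d$ on $E_j$ and equals $2$ on $E_j^\perp$. For the net point $\psi_i(y)$ nearest to $(I-\Pi_j)g$, we obtain
$$\big\|\Omega_j^{-1/2}\big(g-\psi_i(y)\big)\big\|^2\le\frac{2n}d\cdot4+2\cdot\frac nd=\frac{10n}d.\qquad∎$$
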